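\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\size}{\mathrm{size}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\sub}{\mathrm{sub}}
\newcommand{\Cost}{\mathsf{Cost}}
\newcommand{\tab}{\textsc{table}}
\newcommand{\Ent}{\mathbf{H}}

\title{Quantum Approximation Schemes for the Variable Ordering\\ of Binary Decision Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The size of an ordered binary decision diagram (OBDD) depends heavily on the order in which it reads its variables. Given the truth table of an $n$-variable function, an optimal ordering can be found in $O^*(3^n)$ time classically (Friedman and Supowit) and in $O^*(2.77286^n)$ time quantumly (Tani). This paper asks what a quantum computer gains if an ordering within a factor $1+\eps$ of the optimum is acceptable, and whether it must then still read the whole truth table.

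For every constant $\eps>0$, we give three quantum algorithms that find such an ordering from an oracle for the function. The first takes $O(2.325^n)$ time and space with quantum random access memory (QRAM). The second takes $O(2.829^n)$ time with polynomially many qubits and no QRAM outside the oracle. The third, whose running time we do not bound, makes only $O(1.91^n)$ queries. The last result needs both approximation and quantum computation: we prove that $2^n/n^{O(1)}$ queries are necessary to find an optimal ordering quantumly, and also to find a factor-two approximation classically. The common tool is a procedure that estimates the widths of an OBDD in $O^*(\sqrt{2^n/\eps})$ time without constructing it. For estimating the size under a given ordering, this is optimal up to a polynomial factor in $n$.
\end{abstract}

\section{Introduction}
\subsection{Background}
\paragraph{Ordered binary decision diagrams.}
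An OBDD represents a Boolean function by a directed acyclic graph whose paths test the variables in one fixed order. Once the order is chosen, the reduced diagram is canonical and supports efficient Boolean operations~\cite{Bry86}. The choice can change the size exponentially, and making it optimally is NP-hard when the function is given as an OBDD~\cite{BW96}. When the function is given as a truth table, the dynamic program of Friedman and Supowit~\cite{FS90} finds an optimal ordering in $O^*(3^n)$ time, where $O^*$ hides a polynomial factor in the number $n$ of variables.

\paragraph{Quantum speedups and table folding.}
That dynamic program does two things. It searches for a shortest path through the $2^n$ subsets of the variables, and it computes the weights on this path, which are the widths of the levels of the diagram, by repeatedly folding the truth table. Tani~\cite{Tan25}, building on Ambainis et al.~\cite{ABIKPV19}, accelerated the search and obtained a quantum algorithm with time and space $O^*(2.77286^n)$. The weights in that algorithm are still obtained by classical folding, executed in superposition. Tani also observed that $\Omega(2^n)$ quantum queries are unavoidable when the output is a diagram, since the diagram determines the function.

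Often, however, the ordering is all one wants, and a diagram one percent larger than the minimum is harmless. This suggests the following question. \emph{Can a quantum computer find a nearly optimal ordering without folding the truth table, or even without reading it?}

\subsection{Our Results}
We show that it can, and that approximation brings exponential savings in each of time, space and queries.

Let $\size(f,\pi)$ be the size of the reduced OBDD for $f$ under the ordering $\pi$, and let $\opt(f)=\min_\pi\size(f,\pi)$. We call $\pi$ \emph{$(1+\eps)$-optimal} if $\size(f,\pi)\le(1+\eps)\opt(f)$. Throughout, $2^{-n}\le\eps\le1$, and $f\colon\{0,1\}^n\to\{0,1\}$ is given by an oracle that takes polynomial time per query, such as a truth table in QRAM or a polynomial-size circuit. All our algorithms have exponentially small error probability.

\begin{theorem}\label{th:time}
In the QRAM model, a quantum algorithm produces a $(1+\eps)$-optimal ordering and the corresponding OBDD in $O(2.325^n/\sqrt\eps)$ time and space.
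\end{theorem}

We know of no published algorithm that approximates the optimum within a constant factor faster than the exact algorithms of~\cite{FS90,Tan25}. The mild dependence on $\eps$ also yields an exact algorithm, which improves on~\cite{Tan25} whenever $\opt(f)\le1.42^n$.

\begin{corollary}\label{cor:exact}
In the QRAM model, a quantum algorithm produces a minimum OBDD in $O(2.325^n\sqrt{\opt(f)})$ time with high probability.
\end{corollary}

The classical bound can be beaten even without exponential memory.

\begin{theorem}\label{th:space}
For $\eps\ge n^{-O(1)}$, a quantum algorithm finds a $(1+\eps)$-optimal ordering in $2^{3n/2+O(\log^2n)}=O(2.829^n)$ time. Apart from the oracle, it uses polynomial space and no QRAM.
\end{theorem}

Tani asked whether the time--space product $O^*(7.68875^n)$ of the exact algorithm can be lowered. For the approximate ordering problem, Theorem~\ref{th:space} lowers it to $O(2.829^n)$. The next theorem answers the question about reading the table.

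\begin{theorem}\label{th:query}
A quantum algorithm with unrestricted running time finds a $(1+\eps)$-optimal ordering with $O(1.91^n/\sqrt\eps)$ queries to $f$.
\end{theorem}

Neither the approximation nor the quantum computer can be dropped from this statement.

\begin{theorem}\label{th:lower}
With error probability at most $1/3$:
\begin{enumerate}
\item[(a)] every quantum algorithm that finds an optimal ordering makes $\Omega(2^n/n^5)$ queries, even if it outputs only the ordering;
\item[(b)] every classical algorithm that finds a $2$-optimal ordering makes at least $2^n/n^{O(1)}$ queries.
\end{enumerate}
\end{theorem}

The three algorithms share a subroutine that estimates the width of one level. It also determines the complexity of evaluating a given ordering.

\begin{theorem}\label{th:fixed}
Given $\pi$, a quantum algorithm in the QRAM model outputs a number between $\size(f,\pi)$ and $(1+\eps)\size(f,\pi)$ in $O^*(\sqrt{2^n/\eps})$ time. Every bounded-error quantum algorithm for this task makes at least $\sqrt{2^n/\eps}/n^{O(1)}$ queries.
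\end{theorem}

\subsection{Technical Outline}
The width of a level is essentially the number $D$ of distinct rows when the truth table is arranged as an $R\times C$ matrix. The usual way to estimate a number of distinct elements is to hash them. Here an element is a row of exponential length, and hashing it means reading it. Two rows can nevertheless be \emph{compared} in about $\sqrt C$ time. We therefore need to estimate $D$ with about $\sqrt R$ comparisons.

We shuffle the rows and count first occurrences. Testing whether a row is a first occurrence costs $\sqrt R$ comparisons, so plain quantum counting would cost $R/\sqrt D$. However, only about $DR/p$ rows lack an earlier copy among the first $p$ rows, and this weaker test costs $\sqrt p$. Interleaving amplitude amplification with tests against longer and longer prefixes reduces the total to about $\sqrt R$. To obtain accuracy $\eps$, we run about $1/\eps$ copies of this circuit side by side. The copies search the same prefix at the same moment, so they can share the searches, and the cost grows only by $1/\sqrt\eps$.

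Each weight of the shortest path problem is now available in about $2^{n/2}$ time and little space. Quantum divide-and-conquer then gives Theorem~\ref{th:space}. For Theorem~\ref{th:query}, we distinguish two cases. If $\opt(f)$ is small, then $f$ can be learned with few queries. If it is large, the upper levels of every diagram are negligible, and only the last $0.139n$ variables have to be chosen and ordered.

For Theorem~\ref{th:time}, we shorten the rows by folding the table in advance. Folding it for every subset would cost $3^n$. We show that a random branching process selects a family of tables that costs only $O^*((8/3^{9/8})^n)$ to compute and serves every subset up to $n/8$ unfolded variables.

\subsection{Related Work}
The closest work is Tani's~\cite{Tan25}, whose view of the problem as a path in the hypercube we adopt. The nested searches with precomputation at both ends in Section~\ref{sec:final} are the scheme of Ambainis et al.~\cite{ABIKPV19}. With unit-cost access to edges, their $O^*(1.817^n)$ bound has been extended to time--space tradeoffs by Caroppo et al.~\cite{CVZZ26} and improved to $1.784^{n+o(n)}$ by Dallant~\cite{Dal26}. Our concern is the cost of accessing an edge, which is exponential for OBDDs. The recursion in Section~\ref{sec:space} is the known quantum form of that of Gurevich and Shelah~\cite{GS87}, adapted to estimated weights.

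Sieling~\cite{Sie02} proved that OBDD minimization from a given OBDD has no polynomial-time constant-factor approximation unless $\mathrm P=\mathrm{NP}$. Quantum exponential-time approximation algorithms for subset problems such as hitting set were given by Senge~\cite{Sen26}.

Montanaro~\cite{Mon16} estimates the number of distinct elements in a list of length $R$ with $O(\sqrt R/\eps)$ quantum queries by hashing the values, and proves a lower bound of $\Omega(\sqrt{R/\eps})$. Our comparison-based procedure draws on several known ideas. Counting first occurrences goes back to Karp and Luby~\cite{KL83}. Interleaving amplification with increasingly expensive tests comes from H{\o}yer, Mosca and de Wolf~\cite{HMW03} and from variable-time search~\cite{Amb10,AKV23}. Parallel amplitude estimation is due to Oshio, Wada and Yamamoto~\cite{OWY25}.

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and states the results we use. Section~\ref{sec:width} presents the width estimator. Section~\ref{sec:dc} proves Theorems~\ref{th:space} and~\ref{th:query}, and Section~\ref{sec:tables} proves Theorem~\ref{th:time}. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} lists open questions.

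\section{Preliminaries}\label{sec:prelim}
\subsection{Basic Terminology}
Let $[n]=\{1,\dots,n\}$. We assume that $n$ is sufficiently large, and we write $I\setminus v$ for $I\setminus\{v\}$. Logarithms are binary. For a probability vector, let $\Ent(p_1,\dots,p_m)=-\sum_ip_i\log p_i$, and let $\Ent(p)=\Ent(p,1-p)$. For constant $p_i$, the number of ways to split $[n]$ into parts of sizes $p_in+O(1)$ is $2^{\Ent(p_1,\dots,p_m)n}$ up to a polynomial factor.

A \emph{subfunction of $f$ on $I\subseteq[n]$} is a function of the variables $x_i$ ($i\in I$) obtained by fixing all the other variables. Let $\sub_f(I)$ be the number of distinct subfunctions on $I$.

\subsection{Ordered Binary Decision Diagrams}
As in~\cite{FS90,Tan25}, an ordering is a permutation $\pi$ of $[n]$, where $x_{\pi[n]}$ is read first and $x_{\pi[1]}$ last. The size of a diagram is its number of non-terminal nodes plus two.

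For $v\in I$, let $\Cost(I,v)$ be the number of distinct subfunctions on $I$ that depend on $x_v$. If $I=\{\pi[1],\dots,\pi[j]\}$ and $v=\pi[j]$, the nodes labeled $x_v$ in the reduced OBDD correspond bijectively to these subfunctions~\cite{FS90,SW93}. Consider the directed hypercube on the subsets of $[n]$ in which the edge from $I\setminus v$ to $I$ has weight
\[
w(I,v)=\Cost(I,v)+1 .
\]
Write $\len(P)$ for the length of a path and $\dist(I,J)$ for the distance from $I$ to $J\supseteq I$. Orderings are paths from $\emptyset$ to $[n]$, and the path of $\pi$ has length $\size(f,\pi)+n-2$. Put
\[
\eta=\eps/(2n).
\]
Since $\opt(f)+n-2\le n\cdot\opt(f)$,
\begin{equation}\label{eq:goal}
\text{a path of length at most }(1+2\eta)\dist(\emptyset,[n])\text{ is a $(1+\eps)$-optimal ordering.}
\end{equation}

For $K\subseteq[n]$, the array $\tab_K$ has one cell for each assignment to the variables outside $K$. The cells hold $O(n)$-bit labels, two of which are equal exactly when the corresponding subfunctions on $K$ are equal. The oracle for $f$ serves as $\tab_\emptyset$. \emph{Folding}~\cite{FS90} computes $\tab_{K\cup\{v\}}$ from $\tab_K$ in $O^*(2^{n-|K|})$ time: pair the cells that differ in $x_v$ and give the same new label to equal pairs. Folding $n$ times builds the OBDD for a given ordering in $O^*(2^n)$ time.

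\subsection{Quantum Computation}
The QRAM model is that of~\cite{Tan25}: memory can be read and written in superposition. A QRAM of polynomial size can be simulated by ordinary gates with polynomial overhead. Among $L\le2^{O(n)}$ items, quantum search finds a marked item or reports that none exists, with error $2^{-n^2}$, using $O^*(\sqrt L)$ tests. The first marked item can be found at the same cost~\cite{Gro96,DH96}.

We use the following convention on errors. Suppose a subroutine gives a permitted output with probability $1-2^{-\Omega(n^2)}$ on every input. After its measurements are deferred, it is within $2^{-\Omega(n^2)}$ in operator norm of a unitary that gives only permitted outputs. Our algorithms call such subroutines $2^{O(n)}$ times, with a constant number of nested layers, so we may analyze them with these ideal unitaries. When the permitted output is unique, we also uncompute the workspace.

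\begin{lemma}[Fixed-Point Amplification~\cite{YLC14}]\label{lm:amp}
Let $U$ be a circuit with a flag qubit, and let $p,\delta\in(0,1/2]$. There is a circuit $U'$, with $O(1)$ additional qubits and $O(p^{-1/2}\log(1/\delta))$ uses of $U^{\pm1}$, such that $U'\ket0$ is a linear combination of the flagged and unflagged components of $U\ket0$. If $U\ket0$ is flagged with probability at least $p$, then $U'\ket0$ is flagged with probability at least $1-\delta$.
\end{lemma}

\begin{lemma}[Parallel Amplitude Estimation~\cite{OWY25}]\label{lm:pae}
Let $U$ act on $n^{O(1)}$ qubits, let $q$ be the probability that $U\ket0$ is flagged, and let $r\le2^{O(n)}$. Then $q$ can be estimated to within $1/r$, with error probability $2^{-n^2}$, in $n^{O(1)}$ rounds. Each round applies one of $U$ and $U^{-1}$, possibly controlled, to $O(r)$ registers side by side. The algorithm uses $O^*(r)$ qubits and $O^*(r)$ other gates.
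\end{lemma}

We recall why this holds. The conversion from probability oracles to phase oracles~\cite{GAW19} implements the gate $\mathrm{diag}(1,e^{iq})$ to accuracy $\delta$ with $O(\log(1/\delta))$ uses of $U^{\pm1}$. Applying this gate to every qubit of the $2^j$-qubit state $\ket{0\cdots0}+\ket{1\cdots1}$ produces the phase $e^{i2^jq}$. Kitaev's phase estimation~\cite{Kit95} recovers $q$ from these phases for $j\le\log r+O(1)$.

\begin{lemma}[Oracle Identification~\cite{Kot14}]\label{lm:learn}
An $N$-bit string promised to lie in a known set of $M\ge2$ strings can be identified with bounded error using $O(\sqrt{N\log M})$ quantum queries.
\end{lemma}

\section{Quantum Algorithm for Estimating Widths}\label{sec:width}
\subsection{Counting Distinct Elements with Comparisons}
This subsection proves the following lemma.

\begin{lemma}\label{lm:count}
Let $a_0,\dots,a_{R-1}$, with $R\le2^{n+1}$, be a list from a totally ordered set with $D$ distinct values. Suppose it is accessible only by comparing $a_i$ with $a_j$ for given $i,j$. With probability $1-2^{-\Omega(n^2)}$, a quantum algorithm in the QRAM model outputs an integer between $D$ and $(1+\eta)D$. It uses $O^*(\sqrt{R/\eta})$ comparisons and other operations. It uses $O^*(1/\eta)$ qubits, even with all measurements deferred.
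\end{lemma}

By repeating an element, assume that $R=2^\ell$ with $\ell\ge1$. Identify the indices with the field $\mathbb F_R$ and reorder the list by a uniformly random invertible affine map. Any two elements then occupy a uniformly random pair of distinct positions. For $0\le h\le\ell$, define
\[
p_h=\lceil R/9^h\rceil,\qquad
B_h=\{i:\ \text{there is no }i'<\min(i,p_h)\text{ with }a_{i'}=a_i\}.
\]
Thus $B_0\subseteq B_1\subseteq\cdots$. The set $B_0$ consists of the first occurrences, so $|B_0|=D$.

\begin{lemma}\label{lm:prefix}
With probability at least $9/10$, we have $|B_h|\le20\ell\cdot9^hD$ for all $0\le h\le\ell$.
\end{lemma}
\begin{proof}
Consider a value of multiplicity $m$. It contributes one index to $B_h$ if it occurs among the first $p_h$ positions, and $m$ indices otherwise. Its number of occurrences there has mean $mp_h/R$. The variance is at most the mean, because the indicator variables have nonpositive covariances. By Chebyshev's inequality, the value is absent with probability at most $R/(mp_h)$. Hence $\mathbb E|B_h|\le D+DR/p_h\le2\cdot9^hD$. Apply Markov's inequality for $h=1,\dots,\ell$. The case $h=0$ is trivial.
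\end{proof}

Membership in $B_h$ is cheaper to test in batches.

\begin{lemma}\label{lm:batch}
Given $r\le p_h$ indices, their membership in $B_h$ can be decided at a total cost of $O^*(\sqrt{rp_h})$. Moreover, for any $r\ge D$, the number $D$ can be computed exactly at cost $O^*(\sqrt{rR})$. Both procedures use $O^*(r)$ qubits with measurements deferred.
\end{lemma}
\begin{proof}
Store the given indices in a balanced search tree ordered by $(a_i,i)$. Call a position $i'<p_h$ \emph{marked} if the tree contains some $i>i'$ with $a_i=a_{i'}$. This can be tested with $O^*(1)$ comparisons.

Split the first $p_h$ positions into at most $r$ blocks of length at most $\lceil p_h/r\rceil$. In each block in turn, search for a marked position, delete all the indices that it witnesses, and repeat until the search finds nothing. Deletions never create marked positions, so the indices that remain at the end are exactly those in $B_h$. At most $r$ searches succeed and at most $r$ fail. The cost is therefore $O^*(r\sqrt{p_h/r})$. Each search and each update leaves $n^{O(1)}$ qubits of history.

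For the second claim, we may assume $r\le R$. Start with an empty tree, call a position marked if its value is not yet represented in the tree, and insert each position found. Apply the same block search to the whole list.
\end{proof}

Fix $J\le\ell$. Let $O_h$ negate the basis states in $B_h$, and let $Z$ negate $\ket0$. Define circuits on $\ell$ qubits by
\[
U_J=H^{\otimes\ell},\qquad U_{h-1}=-U_hZU_h^{-1}O_hU_h\quad(h=J,\dots,1),
\]
where $H$ is the Hadamard gate. Let $q_h$ be the probability that measuring $U_h\ket0$ gives an element of $B_h$. These objects depend on $J$. Put $\rho_J=9^JD/R$ and $\theta=1/(120\ell^2)$.

\begin{lemma}\label{lm:gain}
For $0\le h\le J$,
\begin{equation}\label{eq:gain}
q_h=\frac{|B_h|}{R}\prod_{g=h+1}^{J}(3-4q_g)^2 .
\end{equation}
Suppose that the event of Lemma~\ref{lm:prefix} holds, and that $J=0$ or $\rho_J\le\theta$. Then $q_g\le1/(6\ell)$ for $1\le g\le J$, and $q_0\ge\rho_J/2$.
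\end{lemma}
\begin{proof}
Let $\psi=U_h\ket0$, and let $\Pi$ be the projection onto $B_h$. Then
\[
U_{h-1}\ket0=(2\psi\psi^\dagger-1)(\psi-2\Pi\psi)=(1-4q_h)\psi+2\Pi\psi .
\]
So every amplitude on $B_h$ is multiplied by $3-4q_h$. Since the sets are nested, this proves~\eqref{eq:gain}.

The remaining claims are trivial for $J=0$. Otherwise, $|3-4q_g|\le3$ and Lemma~\ref{lm:prefix} give $q_h\le20\ell\rho_J\le1/(6\ell)$ for all $h$. Consequently,
\[
q_0=\rho_J\prod_{g=1}^J(1-4q_g/3)^2\ge\rho_J\Bigl(1-\frac{8J}{18\ell}\Bigr)\ge\frac{\rho_J}2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:count}]
Let $r=\lceil1000/(\theta\eta)\rceil$. After reordering the list, proceed as follows.
\begin{enumerate}
\item For $J=0,1,\dots$, as long as $9^Jr\le R$:
\begin{enumerate}
\item obtain estimates $\tilde q_0,\dots,\tilde q_J$ within $1/r$ by Lemma~\ref{lm:pae};
\item if $\tilde q_0\ge\theta/20$, return $R\tilde q_0\big/\prod_{g=1}^J(3-4\tilde q_g)^2$.
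\end{enumerate}
\item Compute $D$ by the second part of Lemma~\ref{lm:batch}, aborting if more than $r$ values appear.
\end{enumerate}

\emph{Correctness.} Assume the event of Lemma~\ref{lm:prefix}. The hypothesis of Lemma~\ref{lm:gain} holds for $J=0$. If it holds for $J$ and the algorithm does not return, then $q_0<\theta/20+1/r\le\theta/18$. Hence $\rho_{J+1}=9\rho_J\le18q_0\le\theta$, and the hypothesis holds for $J+1$.

If Step~1 returns, then $q_0\ge\theta/20-1/r\ge\theta/21$, so $\tilde q_0$ has relative error at most $0.021\eta$. The denominator has at most $2\ell$ linear factors. Each has relative error at most $2/r$, since $3-4q_g\ge2$, and $4\ell/r\le0.001\eta$. By~\eqref{eq:gain}, the returned value is $D$ up to relative error $\eta/3$.

If Step~2 is reached, let $J$ be the first integer with $9^Jr>R$. Then $\rho_J\le1$, so $D\le R/9^J<r$ and the count is exact.

Take the median of $O(n^2)$ independent runs, divide it by $1-\eta/3$, and round down. With the claimed probability, the result lies between $D$ and $(1+\eta)D$.

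\emph{Complexity.} The circuit whose flag probability is $q_h$ consists of $U_h$ and one test for $B_h$. It makes at most $3^g$ membership tests for $B_g$, for each $g\le J$, and it has $O^*(3^J)$ other gates. In a round of Lemma~\ref{lm:pae}, run the $O(r)$ copies in lockstep and answer simultaneous tests by Lemma~\ref{lm:batch}. The membership bits are computed, used (under a control if necessary), and uncomputed. Since $r\le p_g\le2R/9^g$ for $g\le J$, a round costs
\[
O^*\Bigl(r3^J+\sum_{g=0}^J3^g\sqrt{rp_g}\Bigr)=O^*(\sqrt{rR}).
\]
There are $n^{O(1)}$ rounds in all, and Step~2 has the same cost. The batched tests leave no history, so $O^*(r)$ qubits suffice.
\end{proof}

\subsection{The Width of a Level}
\begin{lemma}[Width Estimation]\label{lm:width}
Let $v\in I$ and $K\subseteq I\setminus v$. Given access to $\tab_K$, a quantum algorithm outputs an integer between $w(I,v)$ and $(1+\eta)w(I,v)$ with probability $1-2^{-\Omega(n^2)}$. It takes $O^*(\sqrt{2^{n-|K|}/\eps})$ time and $O^*(1/\eps)$ qubits of working memory.
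\end{lemma}
\begin{proof}
View $\tab_K$ as a matrix whose rows are indexed by the assignments outside $I$ and whose columns are indexed by the assignments to $I\setminus K$. Two rows are equal exactly when their subfunctions on $I$ are equal. A subfunction is independent of $x_v$ exactly when the halves of its row with $x_v=0$ and $x_v=1$ coincide.

Form a list from the rows, replacing each row with equal halves by a symbol $\bot$, and append one more $\bot$. This list has $w(I,v)$ distinct values. Order the rows lexicographically, with $\bot$ smallest. Two entries are compared by first searching for a difference between the halves of each row and then finding the first column where the rows differ. This takes $O^*(2^{|I\setminus K|/2})$ time and polynomial space. Apply Lemma~\ref{lm:count} with $R=2^{n-|I|}+1$.
\end{proof}

Take $K=\emptyset$, add up the estimates along the path of $\pi$, and subtract $n-2$. This proves the upper bound in Theorem~\ref{th:fixed}.

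\begin{remark}
In a zero-suppressed BDD, the nodes labeled $x_v$ correspond to the subfunctions that do not vanish identically on $x_v=1$. This condition can also be tested by one search, once the label of the zero function is recorded with each table. All our upper bounds therefore hold for zero-suppressed BDDs as well.
\end{remark}

\section{Quantum Algorithms with Divide-and-Conquer}\label{sec:dc}
\subsection{Shortest Paths with Estimated Weights}
Two calls to the estimator may give different answers for the same edge, so minimum finding needs some care. For $I\subseteq J$, a \emph{solver for $(I,J)$} outputs a path $P$ from $I$ to $J$ and an integer $z$ with
\[
\len(P)\le z\le(1+\eta)\dist(I,J).
\]
The \emph{direct solver} estimates every edge between $I$ and $J$ once. It then finds a shortest path under the estimates by dynamic programming, and outputs this path with its estimated length.

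The next lemma is a form of generalized minimum finding~\cite{AGGW20}.

\begin{lemma}\label{lm:min}
Consider $L\le2^n$ procedures, indexed by $X$, that can be run coherently in $X$ at cost $t$. Suppose that procedure $X$ outputs a path and an integer $z$ with $0\le z\le u_X\le2^{O(n)}$, where $u_X$ is unknown. At cost $O^*(\sqrt L\,t)$, and with error $2^{-\Omega(n^2)}$, one can obtain an output of one of the procedures with $z\le\min_Xu_X$. Cost may mean either time or queries.
\end{lemma}
\begin{proof}
Let $z^*=\lfloor\min_Xu_X\rfloor$. To test a threshold $y$, run the procedure for a uniformly random $X$, flag the event $z\le y$, apply Lemma~\ref{lm:amp} with $p=1/(2L)$ and $\delta=2^{-n^2}$, and measure. A flagged result is always a possible output of some procedure. If $y\ge z^*$, a flagged result is obtained with probability at least $1-\delta$.

Now perform binary search. Maintain an integer $y_0<z^*$, initially $-1$, and an integer $y_1$ for which an output with $z\le y_1$ has been found. A successful test lowers $y_1$, and a failed test raises $y_0$. After $O(n)$ tests, $y_1=y_0+1\le z^*$.
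\end{proof}

\begin{lemma}[Divide-and-Conquer]\label{lm:split}
Let $I\subseteq J$ and $|I|\le k\le|J|$. Suppose that, for every $k$-element set $X$ between $I$ and $J$, we have solvers for $(I,X)$ and $(X,J)$ of costs $t_1$ and $t_2$. Then there is a solver for $(I,J)$ of cost
\[
O^*\left(\sqrt{\binom{|J|-|I|}{k-|I|}}\,(t_1+t_2)\right).
\]
\end{lemma}
\begin{proof}
Let procedure $X$ run both solvers, concatenate the paths and add the integers. Its output satisfies $\len(P)\le z\le(1+\eta)(\dist(I,X)+\dist(X,J))$. A shortest path passes through some $X$, so Lemma~\ref{lm:min} gives a solver.
\end{proof}

In particular, the approximation ratio does not deteriorate when the lemma is applied recursively.

\subsection{Sublinear Query Complexity}
\begin{proof}[Proof of Theorem~\ref{th:query}]
Let $k=\lfloor0.139n\rfloor$ and $s=\lceil2^{n-k+1}/\eps\rceil$. There are $2^{O(ns)}$ functions $g$ with $\opt(g)\le s$, because a node can be described by $O(n)$ bits. Run the algorithm of Lemma~\ref{lm:learn} for this class, stopping it at its query bound, and check its candidate against $f$ by quantum search. Repeat this $O(n^2)$ times. The number of queries is
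\[
O^*(\sqrt{2^ns})=O^*(2^{n-k/2}/\sqrt\eps).
\]
If a candidate passes the check, we know $f$ and can output an optimal ordering with no further queries. Otherwise, we may assume that $\opt(f)>s$.

In that case, apply Lemma~\ref{lm:min} to the direct solvers for $(\emptyset,I)$ with $|I|=k$, using Lemma~\ref{lm:width} with $K=\emptyset$. The number of queries is
\[
O^*\left(\sqrt{\tbinom nk}\cdot2^k\cdot\sqrt{2^n/\eps}\right).
\]
The first $k$ edges of an optimal path have total length at most $\opt(f)-2+k$. So we obtain a path $P$ with $k$ edges and $\len(P)\le(1+\eta)(\opt(f)-2+k)$.

Extend $P$ arbitrarily to an ordering $\pi$. The $n-k$ levels read first contain fewer than $2^{n-k}\le\eps\,\opt(f)/2$ nodes. Thus
\[
\size(f,\pi)\le2+(\len(P)-k)+\tfrac\eps2\opt(f)\le\bigl(1+\eta n+\tfrac\eps2\bigr)\opt(f)=(1+\eps)\opt(f).
\]
The exponents of the two query bounds are $1-0.139/2=0.9305$ and $\Ent(0.139)/2+0.139+1/2<0.9299$. Finally, $2^{0.9305}<1.91$.
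\end{proof}

\subsection{Polynomial Space}\label{sec:space}
Nesting Lemma~\ref{lm:min} to depth $\log n$ would multiply the space by a polynomial at every level, since the binary search keeps the history of all its tests. We avoid the binary search by rounding the weights and guessing budgets.

\begin{proof}[Proof of Theorem~\ref{th:space}]
Let $\beta=\lceil5n/\eta\rceil=n^{O(1)}$. Fix a unit $u>0$, and define the \emph{rounded weight} of an edge of weight $w$ as $\lceil(1+\eta)w/u\rceil$. We construct a unitary circuit $W_m$. Its control registers hold sets $I\subset J$ with $|J\setminus I|=m$ and a budget $b\in\{0,\dots,\beta\}$. It produces a path from $I$ to $J$ and a flag, such that:
\begin{enumerate}
\item[(i)] every flagged path has length at most $ub$;
\item[(ii)] if some path from $I$ to $J$ has rounded length at most $b$, the flag is set with probability at least $3/4$.
\end{enumerate}

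The circuit $W_1$ estimates the single edge by Lemma~\ref{lm:width} with $K=\emptyset$, and sets the flag if the estimate is at most $ub$.

For $m>1$, prepare a uniform superposition over all sets $X$ between $I$ and $J$ and all $\lceil\log(\beta+1)\rceil$-bit integers $b'$. If $|X\setminus I|=\lfloor m/2\rfloor$ and $b'\le b$, run $W_{\lfloor m/2\rfloor}$ on $(I,X,b')$ and $W_{\lceil m/2\rceil}$ on $(X,J,b-b')$ in separate registers. Concatenate the paths, and set the flag only if both circuits were run and both set their flags. Property~(i) follows by induction. Under the hypothesis of~(ii), the flag is set with probability at least $(9/16)2^{-m}/(2\beta+2)$. Lemma~\ref{lm:amp} raises this to $3/4$ and preserves~(i). The resulting circuit is $W_m$.

Its time $T(m)$ and space $S(m)$ satisfy
\begin{align*}
T(m)&\le O(\sqrt{2^m\beta})\,\bigl(T(\lfloor m/2\rfloor)+T(\lceil m/2\rceil)+n^{O(1)}\bigr),&T(1)&=O^*(2^{n/2}),\\
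S(m)&\le S(\lfloor m/2\rfloor)+S(\lceil m/2\rceil)+n^{O(1)},&S(1)&=n^{O(1)}.
\end{align*}
The values of $m$ along a branch of the recursion sum to at most $2n+O(\log n)$. Hence $T(n)\le2^{3n/2+O(\log^2n)}$ and $S(n)=n^{O(1)}$. All the memory has polynomial size, so no QRAM is needed.

Run $W_n$ on $(\emptyset,[n],b)$ for every $b\le\beta$ and every $u=\eta2^j/(2n)$ with $0\le j\le n+1$, each $n^2$ times. Return a flagged path for which $ub$ is smallest. To see that this works, let $\Delta=\dist(\emptyset,[n])$ and consider the $j$ with $\Delta\le2^j<2\Delta$. A shortest path has rounded length $b\le(1+\eta)\Delta/u+n\le\beta$, and then $ub\le(1+2\eta)\Delta$. Properties (i) and (ii), together with~\eqref{eq:goal}, complete the proof.
\end{proof}

\section{Quantum Algorithm with Shared Tables}\label{sec:tables}
\subsection{Table Sharing Lemma}
Lemma~\ref{lm:width} becomes faster when a table for a large subset $K$ of $I\setminus v$ is available. We want a small family of sets that contains such a $K$ for every edge. The family must also be cheap to compute, so each table should come from another one by a single folding. A forest grown at random has both properties.

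\begin{lemma}[Table Sharing]\label{lm:share}
Let $0\le d\le n$. With error $2^{-\Omega(n^2)}$, a classical algorithm running in time
\[
O^*\left(2^n+3^{n+d}\Big/\binom{n+d}{d}\right)
\]
stores a family of tables and, for every $I\subseteq[n]$, a pointer to a stored $\tab_K$ with $K\subseteq I$ and $|I\setminus K|\le d$.
\end{lemma}
\begin{proof}
Grow a random tree whose root is labeled $\emptyset$. A node at depth $j$ with label $K$ receives, independently for each $v\notin K$, a child labeled $K\cup\{v\}$ with probability $1/(j+1+d)$. Different nodes may have the same label. The table of a child is computed by folding that of its parent.

Fix a set $I$ of size $i$, and let $Y_j$ be the number of nodes at depth $j$ whose labels are contained in $I$. Then
\begin{equation}\label{eq:mean}
\mu_j:=\mathbb EY_j=\frac{i!}{(i-j)!}\cdot\frac{d!}{(j+d)!}=\binom{i+d}{j+d}\Big/\binom{i+d}{d}.
\end{equation}
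Taking $I=[n]$ shows that the expected total size of the tables in the tree is
\[
\sum_{j=0}^n2^{n-j}\binom{n+d}{j+d}\Big/\binom{n+d}{d}\le3^{n+d}\Big/\binom{n+d}{d}.
\]
Up to a polynomial factor, this also bounds the expected time.

If $i\le d$, the root serves $I$. Otherwise, \eqref{eq:mean} gives $\mu_j\ge1$ for all $j\le i-d$. Conditioned on $Y_j$, the variable $Y_{j+1}$ is binomial with mean $Y_j\mu_{j+1}/\mu_j$. Therefore
\[
\frac{\mathbb EY_{j+1}^2}{\mu_{j+1}^2}\le\frac{\mathbb EY_j^2}{\mu_j^2}+\frac1{\mu_{j+1}} ,
\]
and so $\mathbb EY_{i-d}^2\le(n+1)\mu_{i-d}^2$. By the Cauchy--Schwarz inequality, $\Pr[Y_{i-d}>0]\ge1/(n+1)$.

Grow $(n+1)^2$ independent trees. The probability that some $I$ is not served is at most $2^ne^{-n-1}<1/4$. Abort if the total size of the tables exceeds four times the above bound on its expectation. An attempt then succeeds with probability at least $1/2$. Dynamic programming over subsets finds a largest stored subset of every $I$ in $O^*(2^n)$ time. This both checks success and supplies the pointers. Make up to $n^2$ attempts.
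\end{proof}

\subsection{The Final Algorithm}\label{sec:final}
Set $d=\lfloor n/8\rfloor$ and
\[
(\alpha_1,\dots,\alpha_5)=(0.222,\ 0.254,\ 0.396,\ 0.549,\ 0.615).
\]
Below, $I_j$ always denotes a set of size $\lfloor\alpha_jn\rfloor$. The algorithm is as follows.
\begin{enumerate}
\item Store the tables of Lemma~\ref{lm:share} in QRAM. From now on, estimate $w(I,v)$ using the table assigned to $I\setminus v$.
\item Estimate all edges between sets of size at most $\lfloor\alpha_1n\rfloor$, and all edges between sets of size at least $\lfloor\alpha_5n\rfloor$. By dynamic programming, store a solver output for every pair $(\emptyset,I_1)$ and every pair $(I_5,[n])$.
\item Solve $(\emptyset,[n])$ by nested applications of Lemma~\ref{lm:split}:
\begin{itemize}
\item split $(\emptyset,[n])$ at $I_3$;
\item split $(\emptyset,I_3)$ at $I_2$, and split $(\emptyset,I_2)$ at $I_1$;
\item split $(I_3,[n])$ at $I_4$, and split $(I_4,[n])$ at $I_5$.
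\end{itemize}
Use the direct solver for the four pairs $(I_j,I_{j+1})$, and the stored outputs for the two ends.
\item Build the OBDD for the resulting ordering by folding.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:time}]
Correctness follows from Lemma~\ref{lm:split} and~\eqref{eq:goal}. Up to a polynomial factor, $\binom{n+d}d$ equals $(9^9/8^8)^{n/8}$. Step~1 therefore takes $O^*(\gamma^n)$ time, where
\[
\gamma=8/3^{9/8}=2.32449\ldots,\qquad\log\gamma=1.21691\ldots .
\]

After Step~1, Lemma~\ref{lm:width} estimates an edge entering $I$ in time
\[
O^*\bigl(F\cdot2^{(n-|I|)/2}\bigr),\qquad\text{where }F=2^{n/16}/\sqrt\eps .
\]
We now express each cost in Steps~2 and~3 as $O^*(F\,2^{En})$ and list the exponents $E$.

The quantity $\binom nj2^{(n-j)/2}$ increases up to $j\approx n/(1+\sqrt2)$ and decreases afterwards. Since $\alpha_1<1/(1+\sqrt2)<\alpha_5$, the two parts of Step~2 have exponents
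\[
E_0=\Ent(\alpha_1)+\tfrac12(1-\alpha_1),\qquad E_5=\Ent(\alpha_5)+\tfrac12(1-\alpha_5).
\]
For $I\subseteq J$, we have
\[
\sum_{I\subseteq X\subseteq J}2^{(n-|X|)/2}=2^{(n-|J|)/2}(1+\sqrt2)^{|J\setminus I|}.
\]
Hence the direct solver for $(I_j,I_{j+1})$ has exponent
\[
g_j=\tfrac12(1-\alpha_{j+1})+(\alpha_{j+1}-\alpha_j)\log(1+\sqrt2).
\]
Its cost is multiplied by the square roots of the binomial coefficients of the splits that enclose it. This gives
\begin{align*}
E_1&=g_1+\tfrac12\Ent(\alpha_1,\ \alpha_2-\alpha_1,\ \alpha_3-\alpha_2,\ 1-\alpha_3),\\
E_2&=g_2+\tfrac12\Ent(\alpha_2,\ \alpha_3-\alpha_2,\ 1-\alpha_3),\\
E_3&=g_3+\tfrac12\Ent(\alpha_3,\ \alpha_4-\alpha_3,\ 1-\alpha_4),\\
E_4&=g_4+\tfrac12\Ent(\alpha_3,\ \alpha_4-\alpha_3,\ \alpha_5-\alpha_4,\ 1-\alpha_5).
\end{align*}
The lookups for the two ends are dominated by the terms with $E_1$ and $E_4$.

All six exponents are below $1.1541$ (Appendix~\ref{app:num}), and $1.1541+1/16<\log\gamma$. Step~4 takes $O^*(2^n)$ time. The total time, and hence the space, is $O^*(\gamma^n/\sqrt\eps)=O(2.325^n/\sqrt\eps)$.
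\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Run the algorithm with $\eps=1$ to obtain a diagram of size $s$ with $\opt(f)\le s\le2\opt(f)$. Run it again with $\eps=1/(s+1)$, which is at least $2^{-n}$ because every reduced OBDD has $O(2^n/n)$ nodes. The second diagram has size less than $\opt(f)+1$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
Two of the constructions reserve $k=O(\log n)$ variables $z$. We call a function of $z$ alone a \emph{tag}. A function $f(x,z)$ is then an assignment of a tag to every point $x$.

\subsection{Finding an Optimal Ordering}
We use a simple observation. If the variables in $I$ are read last, then the $\sub_f(I)$ subfunctions on $I$ are represented by distinct nodes, and at least $\sub_f(I)-1$ further nodes are labeled by variables outside $I$. Indeed, if there are $V$ such nodes, their $2V$ edges must enter all but one of these $V+\sub_f(I)$ nodes.

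Let $k=\lceil\log n\rceil+2$ and $M=2^{n-k}$, and split the variables into $x\in\{0,1\}^{n-k}$ and $z\in\{0,1\}^k$. We first construct a function whose good orderings all read $x$ before $z$ and are almost tied.

\begin{lemma}\label{lm:base}
There is a function $f_*(x,z)$ with the following properties.
\begin{enumerate}
\item It uses $O(M^{2/3})$ tags, and adjacent points $x$ have different tags.
\item If $I$ consists of $k$ or $k+1$ variables, at least one of them an $x$-variable, then $\sub_{f_*}(I)\ge2^{n-|I|}-M^{3/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take two disjoint palettes of $\lceil M^{2/3}\rceil$ colors. Independently give each point $x$ a random color, from the first palette if $x$ has even weight and from the second otherwise. Give each color an independent uniformly random tag. Since $2^k\ge4n$, these tags are distinct with probability $1-o(1)$, and then the first property holds.

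Fix $I$, containing $j\ge1$ of the $x$-variables, and two different assignments $(\xi,\zeta)$ and $(\xi',\zeta')$ to the $x$- and $z$-variables outside $I$. The two subfunctions involve the $O(n)$ points $(\xi,u)$ and $(\xi',u)$ with $u\in\{0,1\}^j$. Reveal the colors of these points one at a time. The probability that two or more points repeat an earlier color is $O(n^4M^{-4/3})$.

Otherwise, after discarding at most one value of $u$, all remaining points have different colors. Equality of the subfunctions then imposes at least $(2^j-1)2^{|I|-j}\ge2^{k-1}\ge2n$ equations on disjoint pairs of random tag bits. This is also true when $\xi=\xi'$, because then $\zeta\ne\zeta'$. The subfunctions are therefore equal with probability $O(n^4M^{-4/3})+4^{-n}$.

There are at most $M^2$ pairs of assignments and $2^{O(\log^2n)}$ sets $I$. The expected total number of equal pairs is thus at most $M^{2/3+o(1)}$. Markov's inequality gives the second property with probability $1-o(1)$.
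\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}(a)]
Let $m=\lfloor M/n^4\rfloor$. Greedily choose $2m$ points of the $x$-cube at pairwise distance at least four. Attach an edge in direction $x_1$ to $m$ of them, and an edge in direction $x_2$ to the others. Call the endpoints \emph{special}. Endpoints of different edges are at distance at least two.

Modify $f_*$ by giving the $4m$ special points distinct new tags. To \emph{flatten} an edge means to give its second endpoint the tag of its first. For $b\in\{0,1\}^m$, obtain $f_b$ by flattening the $i$th edge in direction $x_1$ if $b_i=1$, and the $i$th edge in direction $x_2$ if $b_i=0$. A query to $f_b$ can be simulated with two queries to $b$. In $f_b$, adjacent points have equal tags only if they form a flattened edge.

\emph{Optimal orderings read $x$ first.} An ordering that reads all of $x$ before $z$ has size at most $M+O(M^{2/3}+m)2^k=M+o(M)$. In any other ordering, the set $I$ of the last $k$ variables contains an $x$-variable. The functions $f_b$ and $f_*$ differ in at most $4m2^k=o(M)$ entries, so $\sub_{f_b}(I)\ge M-o(M)$. By the observation above, the size is at least $2M-o(M)$.

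\emph{Counting the $x$-nodes.} Suppose that $x$ is read first, in an order $\sigma$. The number of $z$-nodes does not depend on $\sigma$. For each $t\ge1$, partition the $x$-cube into the subcubes spanned by the last $t$ variables of $\sigma$. There are $M-1$ subcubes in all. The $x$-nodes correspond to the distinct patterns of tags on these subcubes that depend on the free variable read first.

A pattern is independent of that variable only if the subcube is itself a flattened edge, since otherwise two flattened edges would be at distance one. Moreover, a subcube containing a special point cannot have the same pattern as a different, parallel subcube. The corresponding point of that subcube would have to be the other end of a flattened edge, and taking a neighbor in each subcube would again give two flattened edges at distance one.

Let $c(\sigma)$ be the number of subcubes containing a special point, plus the number of distinct patterns on the remaining subcubes. This does not depend on $b$. With $|b|$ denoting Hamming weight, the number of $x$-nodes is
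\[
\begin{cases}
c(\sigma)-|b|&\text{if $\sigma$ ends with }x_1,\\
c(\sigma)-(m-|b|)&\text{if $\sigma$ ends with }x_2,\\
c(\sigma)&\text{otherwise.}
\end{cases}
\]
The number $c(\sigma)$ is at most $M-1$, and it is at least the number of $x$-nodes of $f_*$. By Lemma~\ref{lm:base}, $f_*$ has at least $M/2-M^{3/4}$ nodes labeled by the last $x$-variable. The observation then gives
\[
M-1-2M^{3/4}\le c(\sigma)\le M-1 .
\]

\emph{The reduction.} Since $\max(|b|,m-|b|)\ge m/2>2M^{3/4}$, an optimal $\sigma$ ends with $x_1$ or $x_2$. Let $c_i$ be the minimum of $c(\sigma)$ over the orders ending with $x_i$, and put $\tau=(m+c_1-c_2)/2=m/2\pm o(m)$. An optimal $\sigma$ ends with $x_1$ if $|b|>\tau$, and with $x_2$ if $|b|<\tau$.

An optimal ordering thus distinguishes the weights $\lceil\tau\rceil-1$ and $\lfloor\tau\rfloor+1$. Distinguishing two weights that are $m/2\pm o(m)$ and differ by at most two requires $\Omega(m)$ quantum queries~\cite{NW99}. Finally, $m=\Omega(2^n/n^5)$.
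\end{proof}

\subsection{Classical Approximation}
\begin{proof}[Proof of Theorem~\ref{th:lower}(b)]
Let $\ell=20\lceil\log(4n)\rceil$. Choose a uniformly random $u\in\{0,1\}^{n-\ell}$ and, independently, a uniformly random perfect matching $\mathcal M$ on variables $y_1,\dots,y_\ell$. Put
\[
f(x,y)=[x=u]\wedge\bigvee_{\{i,j\}\in\mathcal M}y_iy_j .
\]
Reading $x$ and then the matched pairs one after another shows that $\opt(f)\le n+2$.

Fix an ordering, and cut it just after half of the $y$-variables have been read. Let $c$ be the number of pairs that cross the cut. Set the $x$-variables above the cut according to $u$, and the $y$-variables above the cut that belong to no crossing pair to zero. The $2^c$ assignments to the remaining variables above the cut give distinct subfunctions. Since $c\le\ell/2$ and $\mathbb Ec>\ell/4$, we have $c\ge\ell/20$ with probability at least $4/9$. In that case, the size is at least $4n>2\opt(f)$.

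Consider a deterministic algorithm with $q$ queries, and follow its execution when every answer is zero. On the random $f$, it departs from this execution with probability at most $q/2^{n-\ell}$. Its success probability is therefore at most $5/9+q/2^{n-\ell}$. By averaging, a randomized algorithm with success probability $2/3$ needs $q\ge2^{n-\ell}/9=\Omega(2^n/n^{20})$.
\end{proof}

\subsection{Evaluating a Given Ordering}
\begin{proof}[Proof of the lower bound in Theorem~\ref{th:fixed}]
We use the basic adversary bound~\cite{Amb02}. If every input in a set $X$ is at Hamming distance one from at least $m_1$ inputs in $Y$, and every input in $Y$ from at least $m_2$ inputs in $X$, then distinguishing $X$ from $Y$ takes $\Omega(\sqrt{m_1m_2})$ quantum queries.

The zero function has size $2$, whereas a function with one satisfying assignment has size $n+2$. This gives the bound $\Omega(2^{n/2})$, which suffices for $\eps>1/(40n)$.

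Otherwise, let $m\ge4$ be the largest power of two not exceeding $1/(10n\eps)$. Let $k=\lceil\log n\rceil$ and $t=n-k-\log m\ge2$, and choose distinct tags $e_0,\dots,e_{m-1}$ on $k$ variables. For an $m\times2^t$ Boolean matrix $y$ with at most one $1$ in each row, define
\[
f_y(j,u,z)=e_{(j+y_{j,u})\bmod m}(z).
\]
Name the variables so that the given ordering reads $j$, then $u$, then $z$.

The $m$ functions $f_y(j,\cdot,\cdot)$ are distinct, and every tag occurs. So the numbers of $j$-nodes and $z$-nodes do not depend on $y$. A zero row contributes no $u$-node. A nonzero row $j$ contributes exactly $t$ of them. These are shared with no other row, since each involves precisely the tags $e_j$ and $e_{(j+1)\bmod m}$. Hence the size is a known constant plus $t|y|$, and it is at most $4nm$.

As $4nm\eps<1$, the estimate determines $|y|$. Apply the adversary bound to the matrices of weights $m/2$ and $m/2+1$, with $m_1=2^tm/2$ and $m_2=m/2+1$. This gives $\Omega(\sqrt{m2^{n-k}})=\Omega(\sqrt{2^n/\eps}/n)$.
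\end{proof}

\section{Conclusion}\label{sec:concl}
We have shown that a quantum computer can estimate the widths of an OBDD, to constant relative accuracy, quadratically faster than it can read the truth table. For constant $\eps$, this leads to three algorithms for finding a $(1+\eps)$-optimal ordering: one with time $O(2.325^n)$ in the QRAM model, one with time $O(2.829^n)$ in polynomial space, and one with $O(1.91^n)$ queries. Exact quantum algorithms and approximate classical ones both need $2^n/n^{O(1)}$ queries.

Several questions remain. First, for constant $\eps$, we do not know the quantum query complexity of finding an ordering. Evaluating one ordering takes about $2^{n/2}$ queries, and we cannot rule out that finding a good one is equally cheap.

Second, the constant in Theorem~\ref{th:time} is unlikely to be the best possible. The parameter $d$ could vary with the level, and the set systems used in~\cite{Dal26} might be adapted to our nonuniform edge costs. Can the time be reduced to $O^*(2^n)$, which would be optimal when the diagram must be output?

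Finally, Theorem~\ref{th:lower}(b) bounds only the number of classical queries. Is there a classical approximation scheme that runs in $O(c^n)$ time for some constant $c<3$?

\appendix
\section{Numerical Data}\label{app:num}
The table lists the exponents used in the proof of Theorem~\ref{th:time}. Each entry is an upper bound, computed with $\log(1+\sqrt2)=1.271553\ldots$.

\begin{center}
\begin{tabular}{|c|l|c|c|c|}\hline
Exponent & Entropy term & Its value & Remaining term & Sum\\\hline\hline
$E_0$ & $\Ent(0.222)$ & 0.76381 & 0.38900 & 1.15281\\\hline
$E_1$ & $\frac12\Ent(0.222,\,0.032,\,0.142,\,0.604)$ & 0.74009 & 0.41370 & 1.15379\\\hline
$E_2$ & $\frac12\Ent(0.254,\,0.142,\,0.604)$ & 0.67071 & 0.48257 & 1.15328\\\hline
$E_3$ & $\frac12\Ent(0.396,\,0.153,\,0.451)$ & 0.73087 & 0.42005 & 1.15092\\\hline
$E_4$ & $\frac12\Ent(0.396,\,0.153,\,0.066,\,0.385)$ & 0.86630 & 0.27643 & 1.14273\\\hline
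$E_5$ & $\Ent(0.615)$ & 0.96150 & 0.19250 & 1.15400\\\hline
\end{tabular}
\end{center}

\end{document}
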